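# A short algebraic proof of consistency for robust graph scan estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the baseline activity of normal users in a large noisy network whose remaining users are controlled by an adversary. Langovoy, Gotmare and Jaggi showed that the smallest average over a family of $k$-vertex neighborhoods is consistent, provided that one neighborhood is inactive and the size of the family is subexponential in $k$. We derive this theorem from one line of algebra, based on the inequality of arithmetic and geometric means, followed by Markov's inequality. The proof uses no concentration theorem and no moment generating function. It also gives an explicit error bound, removes one of the two growth conditions, and allows the adversary to see the noise.

## 1. Introduction

Suppose that each user of a network is either active or inactive, and that a crawler reports the users' activities with random errors. Inactive users share an unknown baseline activity $a$. Active users have higher activities, which are set by an adversary. The goal is to learn $a$ without knowing who is active.

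Langovoy, Gotmare and Jaggi (2017), cited below as LGJ, average the observations over each of $N$ neighborhoods of size $k$ and report the smallest average $\widehat a$. Their master theorem says that, for bounded noise, $\widehat a$ is consistent against every adversary when one scanned neighborhood is inactive and $k/\log N\to\infty$. This paper gives a simpler proof of that theorem.

### 1.1 Distinctive features of the proof

Normalize so that $a=0$ and the errors satisfy $|\varepsilon_v|\le1$. For $0<s<1$, the proof rests on the deterministic inequality

$$(1-s^2)^k\;\le\;(1+s\widehat a)^k\sum_{K}\prod_{v\in K}(1-s\varepsilon_v),$$

where $K$ runs over the scanned neighborhoods. The sum does not involve the adversary, and its expectation is exactly $N$. Since $N^{1/k}\to1$, the estimate cannot fall far below the baseline. The inactive neighborhood keeps it from rising far above.

The **contributions** are:

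- A self-contained proof of the master theorem and of its corollary for the $k$-NN scan. The whole argument is Section B.1.
- A finite-sample bound that holds for all strategies of the adversary at once. For the $k$-NN scan it gives almost sure convergence.
- As a separate complement, a description of all noise distributions for which the theorem holds.

### 1.2 Related work

Scan estimators of a background level were studied on square lattices by Langovoy, Habeck and Schölkopf (2013), and on general graphs with an adversary by LGJ. The proof of LGJ is the only one we know in print for the graph theorem. It compares each neighborhood with the inactive one, cancels their overlap, and pairs the remaining errors into symmetric differences. It then applies Bernstein's inequality at a threshold depending on the active values, and sums over the neighborhoods. This takes two lemmas and three propositions besides Bernstein's inequality. None of them is used here.

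Estimation of an extreme mean has also been studied without a graph. Van Hasselt (2013) treats the largest of a fixed number of independent sample averages. Carpentier, Delattre, Roquain and Verzelen (2018) find minimax rates under one-sided contamination.

Textbook tools already give a shorter route than that of LGJ. As in empirical risk minimization (Devroye, Györfi and Lugosi, 1996, Chapter 8), one can bound $|\widehat a-a|$ by the largest absolute noise average, and apply a union bound and the inequality of Hoeffding (1963). That route leaves the probabilistic content of the theorem inside the cited inequality; see Proposition 2(c). Written out, it needs an exponential transform, a convexity bound and a Taylor estimate for the moment generating function, and a choice of exponent. Here those steps are replaced by a difference of squares and the arithmetic–geometric mean (AM–GM) inequality. The price is a factor of at most two in the exponent of the error bound, which does not affect the theorem.

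The ingredients have a history. Mean-one products $\prod(1-s\varepsilon_v)$ appear in Azuma (1967). They are also the gambler's capital in the proof of the strong law by Shafer and Vovk (2001, Chapter 3). That is the closest argument to ours, and it passes from products to sums through $\log(1+x)\ge x-x^2$ for small $x$. Bounding a selected term by the sum over all candidates is the usual device in maximal inequalities, as in Massart (2000). Hoeffding also uses AM–GM, but to combine expectations; Mulzer (2018) surveys this and other proofs of such bounds. Our step is to multiply by the conjugate product and apply AM–GM to the observations, which produces the scan estimator directly. We have not seen this step elsewhere, though it is elementary enough to have been noticed before.

Section 2 describes the model, Section 3 the estimators, and Section 4 the results. The Appendix contains the complement on unbounded noise and all proofs.

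## 2. Formulation: model and adversaries

Let $G_n=(V_n,E_n)$ be a graph on $n$ vertices, with a fixed but unknown division of $V_n$ into active and inactive vertices. At each vertex we observe

$$X_v=A_v+\varepsilon_v. \tag{1}$$

The errors $\varepsilon_v$ are independent, and for some $M>0$ not depending on $n$,

$$\mathbb E\,\varepsilon_v=0,\qquad |\varepsilon_v|\le M\quad\text{almost surely}. \tag{2}$$

The true activities satisfy

$$A_v=a\ \text{ for inactive } v,\qquad A_v\ge a\ \text{ for active } v. \tag{3}$$

This includes the model in which LGJ prove consistency. They assume in addition that the errors are identically distributed and that $A_v\ge b>a$ on active vertices.

### 2.1 Adversarial leader

A *strategy* of the adversary is any collection of random variables $(A_v)$ satisfying (3). These may depend on the graph, on the algorithm and its random choices, and on the errors. Since only (3) is required of the final values, the adversary may revise them any number of times.

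## 3. $k$-NN graph scan estimators

Let $\Omega_r(v)$ be the ball of radius $r$ about $v$ in the graph distance, with $\Omega_{-1}(v)=\emptyset$. Take the least $r$ for which $|\Omega_r(v)|\ge k$. Then $\Omega_r(v)$ is the *full $k$-neighborhood* of $v$. An *exact $k$-neighborhood* of $v$ is a set $K$ with $|K|=k$ and $\Omega_{r-1}(v)\subseteq K\subseteq\Omega_r(v)$.

We call a set *inactive* if all its vertices are inactive. We write $\overline X_K$ and $\overline\varepsilon_K$ for averages over $K$.

**Definition 1 (scan estimator; LGJ).** Let $\mathcal K$ be a nonempty family of $k$-element subsets of $V_n$. Let $\widehat K$ be any member of $\mathcal K$ with the smallest average, and put

$$\widehat a:=\overline X_{\widehat K}=\min_{K\in\mathcal K}\overline X_K .$$

The *$k$-NN scan estimator* is the case where $\mathcal K$ consists of one exact $k$-neighborhood for each vertex that has one.

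The family is chosen without reference to the observations, so we treat it as fixed. Randomized choices independent of the noise are covered by conditioning on them.

**Assumption 1 (LGJ).** Some vertex of $G_n$ has an inactive full $k(n)$-neighborhood, and $k(n)/\log n\to\infty$.

## 4. Consistency of $k$-NN scan estimators

Throughout this section, (1)–(3) are in force. We begin with a non-asymptotic bound.

**Proposition 1.** *Let $\mathcal K$ consist of $N$ sets of size $k$, one of which, $K_0$, is inactive. For every strategy of the adversary and every $0<s<1$,*

$$P\bigl(|\widehat a-a|\ge 2Ms\bigr)\;\le\;(N+1)(1-s^2)^k. \tag{4}$$

The exceptional event in the proof is defined by the noise alone. Outside it, $|\widehat a-a|<2Ms$ for all strategies simultaneously.

The master theorem follows from (4).

**Theorem 1.** *For each $n$, let $\mathcal K(n)$ be a family of $k(n)$-element subsets of $V_n$ that contains an inactive set. Suppose that*

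$$\lim_{n\to\infty}\frac{k(n)}{\log(|\mathcal K(n)|+1)}=\infty. \tag{5}$$

*Then $\widehat a\to a$ in probability, uniformly over the strategies of the adversary.*

For $|\mathcal K(n)|\ge2$, condition (5) is equivalent to the condition $k(n)/\log|\mathcal K(n)|\to\infty$ of LGJ. For a single set their quotient is undefined, and (5) reads $k(n)\to\infty$. Their second condition, $|\mathcal K(n)|e^{-n}\to0$, is not needed, and the sets need not be neighborhoods.

For the $k$-NN scan we obtain the corollary of LGJ, with almost sure convergence.

**Theorem 2.** *Under Assumption 1, the $k$-NN scan estimator converges to $a$ in probability for every strategy of the adversary. If the models for all $n$ are defined on one probability space, it converges almost surely.*

# Appendix

## A. Graph scan estimators for unbounded noise

LGJ remark without proof that consistency extends to some unbounded noise, and their experiments use Gaussian errors. The next statement identifies the admissible distributions. It plays no part in the proofs of Theorems 1 and 2.

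**Proposition 2.** *In place of (2), let the errors be independent copies of an integrable mean-zero variable $\varepsilon$. Let $p_k(t)$ be the probability that the average of $k$ errors is at most $-t$. The following are equivalent.*

*(a) $\mathbb E\,e^{-\lambda\varepsilon}<\infty$ for some $\lambda>0$.*

*(b) The conclusion of Theorem 1 holds for all graphs and families satisfying its hypotheses.*

*(c) For each $t>0$ there is $c>0$ such that $p_k(t)\le e^{-ck}$ for all large $k$.*

*If these conditions fail, the $k$-NN scan estimator is inconsistent on some sequence of graphs satisfying Assumption 1.*

The link between (a) and (c) is classical; see Chernoff (1952) and Baum, Katz and Read (1962) for results of this type.

## B. Proofs

### B.1 The consistency theorems

**Proof of Proposition 1.** Shift and rescale so that $a=0$ and $M=1$. Then $X_v\ge\varepsilon_v\ge-1$ for all $v$, and $X_v=\varepsilon_v$ on $K_0$. Put

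$$Z:=\sum_{K\in\mathcal K}\prod_{v\in K}(1-s\varepsilon_v).$$

Each product is positive and, by independence, has mean one. Hence $\mathbb EZ=N$. Moreover,

$$(1-s^2)^k\;\le\;\prod_{v\in\widehat K}(1-s\varepsilon_v)(1+s\varepsilon_v)\;\le\;Z\prod_{v\in\widehat K}(1+sX_v)\;\le\;Z\,(1+s\widehat a)^k. \tag{6}$$

The first step uses $\varepsilon_v^2\le1$. The second uses $\widehat K\in\mathcal K$ and $\varepsilon_v\le X_v$. The third is AM–GM: a product of $k$ positive numbers is at most the $k$-th power of their average.

If $\widehat a\le-2s$, then $0<1+s\widehat a\le1-2s^2\le(1-s^2)^2$, and (6) forces $Z\ge(1-s^2)^{-k}$. By Markov's inequality,

$$P(\widehat a\le-2s)\le N(1-s^2)^k. \tag{7}$$

In the other direction, $\widehat a\le\overline X_{K_0}=\overline\varepsilon_{K_0}$. Apply (7) to the family $\{K_0\}$, with errors and observations both equal to $-\varepsilon_v$. This gives $P(\overline\varepsilon_{K_0}\ge2s)\le(1-s^2)^k$. Adding the two bounds proves (4). ∎

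**Proof of Theorems 1 and 2.** Fix $0<s<1$, and write $k=k(n)$ and $N=|\mathcal K(n)|$. By (5), $k\to\infty$ and $(N+1)^{1/k}\to1$. So the right side of (4) is eventually at most $(1-s^2/2)^k$, which tends to zero. As $s$ is arbitrary, Theorem 1 follows.

Under Assumption 1, the exact neighborhood chosen for the distinguished vertex lies inside its full neighborhood, and so is inactive. Also $N\le n$, so (5) holds and Theorem 1 applies. Finally, $(1-s^2/2)^k\le n^{-2}$ for large $n$, and the Borel–Cantelli lemma gives almost sure convergence. ∎

### B.2 Unbounded noise

**Proof of Proposition 2.** (a)⇒(b). We use Chernoff's argument. Fix $t>0$ and let $\rho(\lambda)=\mathbb E\,e^{-\lambda(\varepsilon+t)}$, which is finite for small $\lambda>0$. For every real $y$, the quotient $(e^{-\lambda y}-1)/\lambda$ decreases to $-y$ as $\lambda\downarrow0$. By monotone convergence, $(\rho(\lambda)-1)/\lambda\to-t$. We can therefore fix $\lambda>0$ with $\rho(\lambda)<1$.

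If $\widehat a\le a-t$, then $\overline\varepsilon_{\widehat K}\le-t$, and so

$$\sum_{K\in\mathcal K}\prod_{v\in K}e^{-\lambda(\varepsilon_v+t)}\ge1 .$$

This event has probability at most $N\rho(\lambda)^k$, which tends to zero by (5). On the other side, $\widehat a-a\le\overline\varepsilon_{K_0}$, and $\overline\varepsilon_{K_0}\to0$ in probability by the weak law of large numbers. Neither bound depends on the adversary.

(b)⇒(c). Suppose (c) fails for some $t$. Then, along a subsequence of values of $k$, we have $p_k(t)>0$ and $\log(1/p_k(t))=o(k)$. For such $k$, take a disjoint union of $N=\lceil2/p_k(t)\rceil$ inactive cliques of size $k$. It has $n=kN$ vertices, so $\log n=o(k)$. The $k$-NN scan uses exactly these cliques, and their averages are independent. Thus

$$P(\widehat a\le a-t)=1-(1-p_k(t))^N\ge1-e^{-2}.$$

Thin the subsequence so that $n$ strictly increases. For every other $n$, take one inactive clique and $k(n)=n$. The resulting graphs satisfy Assumption 1, and hence (5), but $\widehat a$ is inconsistent. So (b) fails. This also proves the last assertion of the proposition.

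(c)⇒(a). By independence and the weak law, for large $k$,

$$p_k(1)\ge P(\varepsilon_1\le-2k)\,P(\varepsilon_2+\dots+\varepsilon_k\le k)\ge\tfrac12P(\varepsilon\le-2k).$$

Hence $P(\varepsilon\le-2k)\le2e^{-ck}$ for large $k$, which gives (a) for every $0<\lambda<c/2$. ∎
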